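\documentclass[journal]{IEEEtran}
\usepackage{amsmath, amssymb, url, amsthm}
\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\Ea{\mathcal{E}_{\rm ave}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{\indent Theorem}
\newtheorem{lemma}{\indent Lemma}
\begin{document}

\title{A Square-Root Law for Actuator Selection with an Approximate Average Energy Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a strictly stable linear system in $n$ variables, any of which may be actuated, and a budget on its infinite-horizon average control energy. We show that if $k$ actuators meet the budget, then one can find, in expected polynomial time, $O(\sqrt{nk/\epsilon}\,\log n)$ actuators that meet it within a factor $1+\epsilon$. The square root is optimal. Unless NP has randomized quasi-polynomial algorithms, the number of actuators cannot be approximated within $n^{1/2-\delta}$ for any fixed $\delta>0$, even if the system is symmetric and the budget may be exceeded by a factor $2^n$. The budget can also be met exactly, with $O((n^2k)^{1/3}\log n)$ actuators in general and $O(\sqrt{nk}\log n)$ for symmetric systems of bounded condition number.
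\end{abstract}

\section{Introduction}

The subject of this paper is how well actuators can be placed in polynomial time when control energy matters. Starting from a system $\dot x=Ax$ in $n$ variables, we pick a set $S$ of variables and give each of them its own input:
\begin{equation}\label{system}
\dot x=Ax+\sum_{i\in S}e_iu_i .
\end{equation}
The {\em average control energy} of $S$ is the mean, over unit vectors $y$, of the least input energy that takes (\ref{system}) from the origin to $y$. We look for a small set whose average control energy is within a given budget.

If controllability is the only requirement, the answer is known. The dimension of the controllable subspace is submodular, so a greedy algorithm comes within a factor $O(\log n)$ of the fewest actuators, and this order is optimal unless ${\rm P}={\rm NP}$ \cite{mincont}. The papers \cite{lygeros,ali} sought analogous guarantees for average control energy by way of supermodularity. Olshevsky \cite{nonsuper} showed that this property fails, and asked what the best polynomial-time guarantee for average control energy is.

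Later work approached the question from several sides. Greedy selection has been analyzed through weakened forms of supermodularity \cite{summers,guo}, with guarantees that depend on the numerical data of the system. When $A$ is a multiple of the identity and the input directions are arbitrary, the problem becomes A-optimal experimental design. This has good approximation algorithms \cite{nst}, which need at least $n$ inputs, while its version with partition constraints is hard \cite{bansal}. Minimizing the number of actuators needed to reach a single given state is hard to approximate within $2^{\log^{1-\delta}n}$ \cite{reach}. See \cite{survey} for a recent survey. For the problem above, we know of no earlier ratio $n^{1-\delta}$ valid for all stable systems, and of no earlier polynomial lower bound.

We answer the question for strictly stable systems over an infinite horizon, when the budget may be exceeded by an arbitrarily small fixed percentage. If $k$ actuators suffice, then the number that can be found efficiently is about $\sqrt{nk}$, the geometric mean of the optimum and of the trivial solution that actuates everything. The upper bound holds up to a logarithmic factor, regardless of the conditioning of $A$ or the size of the budget. The lower bound holds up to an arbitrarily small power of $n$, at every scale $k\approx n^a$ with $0\le a<1$, and assumes that NP has no randomized quasi-polynomial algorithms. The best exponent in the approximation ratio is therefore $1/2$. It is essential that every variable be available: if some cannot be actuated, the best exponent is $1$.

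When no excess over the budget is allowed, the exponent is still $1/2$ for symmetric systems of bounded condition number. For general strictly stable systems we place it between $1/2$ and $2/3$.

Section \ref{sec:def} sets up the problem. Section \ref{sec:alg} gives the algorithm, which rests on an inequality that takes the place of supermodularity. Section \ref{sec:hard} proves the lower bound, and Section \ref{sec:concl} lists what remains open.

\subsection{Notation}
We write $[n]=\{1,\ldots,n\}$, $e_i$ for the $i$th coordinate vector, and $M'$ for the transpose of $M$. We set $D_S=\sum_{i\in S}e_ie_i'$, and $M_{TT}$ is the principal submatrix of $M$ indexed by $T$. The semidefinite order is $\preceq$. The {\em weight} $\|x\|_0$ of a vector or matrix is its number of nonzero entries. Strict stability means that the spectrum lies in the open left half-plane. Inputs to algorithms are rational and written in binary, and $n\ge2$.

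\section{Basic definitions}\label{sec:def}

\subsection{Average control energy}
Let $A$ be strictly stable. The controllability Gramian of (\ref{system}) is
\[ W(S)=\sum_{i\in S}W_i,\qquad W_i=\int_0^\infty e^{At}e_ie_i'e^{A't}\,dt. \]
It is the unique solution of
\begin{equation}\label{lyap} AW(S)+W(S)A'=-D_S, \end{equation}
so it can be computed exactly in polynomial time. We call $S$ {\em controlling} if $W(S)$ is invertible, and then write $G(S)=W(S)^{-1}$. The average control energy is
\[ \Ea(S)=\frac1n\tr G(S), \]
and it is infinite if $S$ is not controlling. Enlarging $S$ decreases $G(S)$ in the semidefinite order.

\subsection{Excess energy}
Multiplying (\ref{lyap}) by $G(S)$ and taking traces gives the classical identity
\begin{equation}\label{conserve} \sum_{i\in S}G_{ii}(S)=-2\tr A=:\tau . \end{equation}
Thus the actuated variables contribute the same total for every controlling set, and $\Ea([n])=\tau/n$. We define the {\em excess energy}
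\[ X(S)=\sum_{i\notin S}G_{ii}(S)=n\Ea(S)-\tau \]
and, for $S\neq[n]$, the best gain from one more actuator,
\[ \Delta(S)=\max_{i\notin S}\,\bigl[X(S)-X(S\cup\{i\})\bigr]. \]
Actuating $i$ deletes the term $G_{ii}(S)$ from $X(S)$ and increases no other term. Hence
\begin{equation}\label{easy} \Delta(S)\ge\max_{i\notin S}G_{ii}(S)\ge X(S)/n . \end{equation}

\subsection{The actuator selection problem}
An instance consists of $A$ and a budget $c\ge\Ea([n])$. Throughout, $S^*$ is a smallest set with $\Ea(S^*)\le c$, and $k=|S^*|$. With $\xi=nc-\tau$, the constraint reads $X(S)\le\xi$. If $\xi=0$, only $[n]$ is feasible, so we assume $\xi>0$.

\section{Actuator Selection Can Be Approximated Within a Square Root}\label{sec:alg}

\subsection{The guarantee for strictly stable matrices}

\begin{theorem}\label{upper}
Given a strictly stable $A$, a budget $c\ge\Ea([n])$ and $\epsilon\in(0,1]$, each of the following can be found by a randomized algorithm that is always correct and runs in expected polynomial time.
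\begin{enumerate}
\item A set $S$ of size $O(\sqrt{nk/\epsilon}\,\log n)$ with
\[ \Ea(S)\le c+\epsilon\bigl(c-\Ea([n])\bigr)\le(1+\epsilon)c. \]
\item A set $S$ of size $O((n^2k)^{1/3}\log n)$ with $\Ea(S)\le c$.
\item If $A$ is symmetric with condition number at most $\chi$, a set $S$ of size $O(\sqrt{nk}\,\log n)$ with $\Ea(S)\le c$.
\end{enumerate}
The constant in the third bound depends only on $\chi$. The other two are absolute.
\end{theorem}

Supermodularity would give $X(S)-X(S\cup S^*)\le k\Delta(S)$, which is the inequality behind the usual analysis of greedy selection. The first of our three lemmas is a substitute that holds for every strictly stable system. We explain how the pieces fit together after the proof.

For a controlling set $S$, put $G=G(S)$, $\bar G=G(S\cup S^*)$ and
\[ \Pi=I-G^{-1/2}\bar GG^{-1/2}. \]
Then $0\preceq\Pi\preceq I$. The quantity
\begin{equation}\label{mdef} m(S):=\tr\Pi=\sum_{i\in S^*\setminus S}\tr(W_i\bar G) \end{equation}
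counts, roughly, the directions in which $S^*$ improves on $S$. Indeed, let $P$ project onto the eigenvectors of $\Pi$ with eigenvalue above $1/2$. Since $I\preceq2(I-\Pi)+P$,
\begin{equation}\label{lowrank} G\preceq2\bar G+G^{1/2}PG^{1/2},\qquad {\rm rank}\,P\le2m(S). \end{equation}

\begin{lemma}\label{key}
For every controlling $S\ne[n]$,
\begin{align*}
X(S)-X(S\cup S^*)\le{}&4\sqrt{nk}\,\Delta(S)\\
&+\sqrt{2m(S)X(S)\Delta(S)} .
\end{align*}
\end{lemma}

\begin{proof}
Abbreviate $X(S),\Delta(S),m(S)$ to $X,\Delta,m$. We use coordinates in which $W(S)$ is the identity. Let
\begin{gather*}
\hat A=G^{1/2}AG^{-1/2},\\
R=G^{1/2}D_SG^{1/2},\qquad Q=G^{1/2}(I-D_S)G^{1/2},
\end{gather*}
so that $R+Q=G$. By (\ref{lyap}), $\hat A+\hat A'=-R$. In particular, $e^{\hat At}$ is a contraction for $t\ge0$.

We first record three facts about $\Pi$. Applying (\ref{conserve}) to $S$ and to $S\cup S^*$, and then using (\ref{easy}),
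\begin{equation}\label{rate}
\tr(R\Pi)=\tr\bigl(D_S(G-\bar G)\bigr)=\sum_{i\in S^*\setminus S}\bar G_{ii}\le k\Delta .
\end{equation}
Consequently,
\begin{equation}\label{gap}
X-X(S\cup S^*)=\tr(G\Pi)\le k\Delta+\tr(Q\Pi).
\end{equation}
Also, (\ref{lyap}) for $S\cup S^*$ gives $\bar GA+A'\bar G\preceq-\bar GD_S\bar G$. Multiplying on both sides by $G^{-1/2}$ and using $\hat A+\hat A'=-R$, we get
\begin{align}
-(\Pi\hat A+\hat A'\Pi)&\preceq R-(I-\Pi)R(I-\Pi)\nonumber\\
&\preceq R\Pi+\Pi R. \label{riccati}
\end{align}

Next we bound the gain from one actuator from below. Let $\lambda=X/n>0$ and, for $i\notin S$, define the discounted Gramian
\[ V_i=\int_0^\infty e^{-\lambda t}e^{\hat At}G^{1/2}e_ie_i'G^{1/2}e^{\hat A't}\,dt . \]
Then $V_i\preceq G^{1/2}W_iG^{1/2}$, and contractivity gives $\tr V_i\le G_{ii}/\lambda$. Therefore
\begin{align*}
\Delta&\ge\tr\bigl[G\bigl(I-(I+G^{1/2}W_iG^{1/2})^{-1}\bigr)\bigr]\\
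&\ge\tr\bigl[G\bigl(I-(I+V_i)^{-1}\bigr)\bigr]\ge\frac{\tr(GV_i)}{1+G_{ii}/\lambda}.
\end{align*}
The denominators sum to at most $2n$ over $i\notin S$. With $V=\sum_{i\notin S}V_i$, it follows that
\begin{equation}\label{gain} \tr(QV)\le\tr(GV)\le2n\Delta . \end{equation}

Finally we compare $\tr(Q\Pi)$ with $\tr(QV)$. The matrix $V\succeq0$ satisfies $Q=\lambda V-\hat AV-V\hat A'$. Pairing this equation with $V$ gives
\[ \tr(QV)=\lambda\tr(V^2)+\tr(VRV). \]
Pairing it with $\Pi$, and applying (\ref{riccati}) and the Cauchy--Schwarz inequality, gives
\begin{align*}
\tr(Q\Pi)&\le\lambda\tr(V\Pi)+2\tr(VR\Pi)\\
&\le\sqrt{\tr(QV)}\,\sqrt{\lambda\tr(\Pi^2)+4\tr(\Pi R\Pi)} .
\end{align*}
Since $\Pi^2\preceq\Pi$, the bounds (\ref{rate}) and (\ref{gain}) yield
\[ \tr(Q\Pi)\le\sqrt{2n\Delta(\lambda m+4k\Delta)}\le\sqrt{2mX\Delta}+\sqrt{8nk}\,\Delta . \]
Insert this in (\ref{gap}) and use $k+\sqrt{8nk}\le4\sqrt{nk}$.
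\end{proof}

The second lemma makes $m(S)$ small without knowledge of $S^*$. Its proof uses a symmetry argument familiar from Clarkson's sampling method \cite{clarkson} and from uniform sampling for leverage scores \cite{cohen}.

\begin{lemma}\label{sample}
Given a controlling set $S_0$ and $s\in[n]$, one can find in expected polynomial time a set $S_1\supseteq S_0$ with $|S_1|\le|S_0|+s(1+\log_2n)$ such that $m(S)\le4nk/s$ for all $S\supseteq S_1$.
\end{lemma}

\begin{proof}
Let $\ell_i(S)=\tr[W_iG(S\cup\{i\})]$ for $i\notin S$, and $\ell_i(S)=0$ for $i\in S$. This is nonincreasing in $S$, and (\ref{mdef}) gives $m(S)\le\sum_{i\in S^*}\ell_i(S)$. Call $i$ {\em heavy} if $\ell_i(S)>4n/s$. It suffices to enlarge $S_0$ until no index is heavy.

Let $S$ be the current set. Draw $i_0,\ldots,i_s$ independently and uniformly from the heavy indices. Let $T$ consist of $S$ and all the draws, and let $T_j$ consist of $S$ and all draws except the $j$th. Then $\ell_{i_j}(T_j)$ is zero if $i_j$ is drawn more than once, and equals $\tr[W_{i_j}G(T)]$ otherwise. So
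\[ \sum_{j=0}^s\ell_{i_j}(T_j)\le\tr[W(T)G(T)]=n . \]
By symmetry, $\ell_{i_0}(T_0)$ has expectation at most $n/s$. By Markov's inequality, the expected fraction of heavy indices that remain heavy for $T_0$ is at most $1/4$. With probability at least $1/2$, then, the $s$ draws in $T_0$ remove at least half of the heavy indices. We can test for this, and redraw until it happens. After at most $1+\log_2n$ such rounds, none remain.
\end{proof}

The energy of $S_1$ may still exceed the budget by an exponential factor. The third lemma reduces this factor to a polynomial, using locally maximal volume as in rank-revealing factorizations \cite{gu}.

\begin{lemma}\label{repair}
Let $S$ be controlling, and suppose it contains $k$ indices at which $G_{ii}([n])$ is largest. One can find in polynomial time a set $T$ with $|T|\le2m(S)+k$ and $X(S\cup T)\le36n^2\xi$.
\end{lemma}

\begin{proof}
For $T\subseteq[n]\setminus S$, let $v(T)=\det\bigl(G_{TT}/(8n\xi)\bigr)$, with $v(\emptyset)=1$. Start from $T=\emptyset$, and add, delete or exchange one index whenever doing so at least doubles $v$. All values of $v$ have polynomial bit length, so this stops in polynomial time. Let $T$ be the final set.

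No deletion doubles $v$, so each diagonal entry of $(G_{TT})^{-1}$ is below $1/(4n\xi)$. Hence all eigenvalues of $G_{TT}$ exceed $4\xi$. Suppose $|T|>2m(S)+k$. Then some $y\neq0$ supported on $T\setminus S^*$ satisfies $PG^{1/2}y=0$, and (\ref{lowrank}) gives the contradiction
\[ y'Gy\le2y'\bar Gy\le2X(S\cup S^*)\|y\|_2^2\le2\xi\|y\|_2^2. \]

Now let $G^+=G(S\cup T)$. By (\ref{conserve}) and the assumption on $S$,
\begin{align}
\sum_{j\in T}G^+_{jj}&=\tau-\sum_{i\in S}G^+_{ii}\le\tau-\sum_{i\in S}G_{ii}([n])\nonumber\\
&\le\sum_{i\notin S^*}G_{ii}([n])\le\xi. \label{cheap}
\end{align}
Fix $i\notin S\cup T$. Write $e_i=\sum_{j\in T}\beta_je_j+z$, where $z'Ge_j=0$ for $j\in T$. Adding $i$ to $T$ multiplies $v$ by $z'Gz/(8n\xi)$, so $z'Gz<16n\xi$. Exchanging $j$ for $i$ multiplies $v$ by at least $\beta_j^2$, so $\beta_j^2<2$. Since $G^+\preceq G$, the triangle inequality and (\ref{cheap}) give
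\[ \sqrt{G^+_{ii}}\le\sum_{j\in T}|\beta_j|\sqrt{G^+_{jj}}+\sqrt{z'Gz}\le(\sqrt2+4)\sqrt{n\xi}. \]
Square this and sum over $i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Given $k$ and a parameter $s\in[n]$, the algorithm has four steps.
\begin{enumerate}
\item[(a)] Greedily increase the rank of $W(S)$ until $S$ is controlling. Add $k$ indices at which $G_{ii}([n])$ is largest.
\item[(b)] Enlarge $S$ by Lemma \ref{sample}.
\item[(c)] Enlarge $S$ by Lemma \ref{repair}.
\item[(d)] Repeatedly add the variable that decreases $\Ea$ the most, until the required energy is reached.
\end{enumerate}
The bounds on running time do not depend on $k$ being correct. We therefore try all pairs $(k,s)\in[n]^2$ and return the smallest resulting set. It remains to bound the size for the true $k$ and a suitable $s$.

As in \cite{mincont}, each greedy choice in (a) removes at least a $1/k$ fraction of the rank deficiency, so (a) uses $O(k\log n)$ actuators. Put $m=4nk/s$. Steps (b) and (c) use $O(s\log n+m+k)$ more. Throughout (d) we have $m(S)\le m$ and $X(S)\le36n^2\xi$.

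\smallskip
{\em Part 1.} Take $s=\lceil\sqrt{nk/\epsilon}\,\rceil$. If $s>n$ the claimed bound is trivial, so assume $s\le n$, which implies $\epsilon\ge1/n$. Suppose $X(S)-\xi\ge g>0$. Since $X(S\cup S^*)\le\xi$, one of the two terms in Lemma \ref{key} is at least $(X(S)-\xi)/2$. Thus
\[ \Delta(S)\ge\min\Bigl\{\frac{g}{8\sqrt{nk}},\ \frac{g^2}{8m(g+\xi)}\Bigr\}. \]
Reducing $X(S)-\xi$ from at most $2g$ to at most $g$ therefore takes at most
\[ 1+8\sqrt{nk}+8m(1+\xi/g) \]
additions. Sum this over the $O(\log n)$ relevant values $g=\epsilon\xi,2\epsilon\xi,4\epsilon\xi,\ldots$. We find that $X(S)\le(1+\epsilon)\xi$ after
\[ O\bigl((\sqrt{nk}+m)\log n+m/\epsilon\bigr) \]
additions. As $m\le4\sqrt{nk\epsilon}$, Part 1 follows.

\smallskip
{\em Part 2.} Apply the preceding analysis with $\epsilon=(k/n)^{1/3}$. By (\ref{easy}), each further addition multiplies $X(S)$ by at most $1-1/n$. Hence at most $\lceil\epsilon n\rceil$ more additions give $X(S)\le\xi$. Both $\epsilon n$ and $\sqrt{nk/\epsilon}$ equal $(n^2k)^{1/3}$.

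\smallskip
{\em Part 3.} Write $\Phi=\tr G(S)$. Part 1 with $\epsilon=1$ brings us to $\Phi\le2nc$, with $m\le4\sqrt{nk}$. We bound the gain at any later step with $\Phi>nc$.

Let $G^*=G(S^*)$, $\sigma=\|A\|_2$ and $C=(A+\sigma I)(A-\sigma I)^{-1}$. By (\ref{lyap}),
\[ G^*-CG^*C=2\sigma(A-\sigma I)^{-1}G^*D_{S^*}G^*(A-\sigma I)^{-1}. \]
So $G^*-C^tG^*C^t$ is positive semidefinite of rank at most $kt$. Take $t=\lceil\chi\rceil$. Since $\|C\|_2\le(\chi-1)/(\chi+1)$, we have $\tr(C^tG^*C^t)\le\Phi/4$. By (\ref{lowrank}) and $\bar G\preceq G^*$, the compression of $G$ to some subspace of codimension at most $j=2m+kt$ has trace at most $\Phi/2$. Its compression to the orthogonal complement has trace at least $\Phi/2$, whence $\tr(G^2)\ge\Phi^2/(4j)$.

By symmetry of $A$, the matrix $V$ in (\ref{gain}) satisfies
\[ V\succeq G^{1/2}\bigl[(\lambda I-2A)^{-1}-W(S)\bigr]G^{1/2}\succeq\frac{G}{\lambda+2\sigma}-I . \]
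Here $\lambda\le\Phi/n$ and $2\sigma\le\chi\tau/n\le\chi\Phi/n$. Thus (\ref{gain}) gives
\[ \Delta(S)\ge\frac{\Phi}{8(1+\chi)j}-\frac{\Phi}{2n}. \]
For fixed $\chi$ we have $j=O(\sqrt{nk})$. If $n<8(1+\chi)j$, the claimed size bound is trivial. Otherwise $\Delta(S)\ge\Phi/(16(1+\chi)j)$, and $O(\sqrt{nk})$ more additions meet the budget.
\end{proof}

\subsection{Motivation for the proof of Theorem \ref{upper}}

Without supermodularity, a group of actuators may be valuable although none of its members is valuable alone. The algorithm makes no attempt to find such a group. It limits the number of directions in which the group can help, and then deals with those directions by other means.

The first task is a matter of dimension. The numbers $\tr[W_iG(S)]$, $i\in S$, add up to $n$. After about $s$ well-sampled actuators, any further actuator therefore matters in about $n/s$ directions, and the optimal set matters in about $nk/s$ directions. The second task uses the fact that every variable can be actuated: a subspace of dimension $nk/s$ is determined by $nk/s$ suitably chosen coordinates. Balancing $s$ against $nk/s$ gives $\sqrt{nk}$.

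What this count ignores is that acting on a rapidly decaying direction is expensive. Identity (\ref{conserve}) controls that cost. One may read $\tr(R\Pi)$ as the total decay rate of the directions in which $S^*$ helps, and (\ref{rate}) says that this rate is large only if a single actuator already offers a large gain.

\section{The Square Root Cannot Be Improved}\label{sec:hard}

\subsection{The lower bound for symmetric matrices}

\begin{theorem}\label{lower}
Assume that 3SAT has no bounded-error randomized algorithm running in quasi-polynomial time. Fix rationals $a\in[0,1)$ and $0<\delta<(1-a)/4$. Given a budget $c$ and a symmetric $A$ with eigenvalues in $[-2,-1]$, no randomized polynomial-time algorithm distinguishes these two cases:
\begin{enumerate}
\item Some $S$ with $|S|\le n^{a+\delta}$ has $\Ea(S)\le c$.
\item Every $S$ with $|S|\le n^{(1+a)/2-\delta}$ has $\Ea(S)>2^nc$.
\end{enumerate}
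If $S$ must lie in a given subset of the variables, the same holds with the two size bounds replaced by $n^\delta$ and $n^{1-\delta}$.
\end{theorem}

Since $n^{(1+a)/2}=\sqrt{n\cdot n^a}$, this matches Parts 1 and 3 of Theorem \ref{upper} at every scale. The last assertion covers selection among the columns of a general input matrix, which is the other setting considered in \cite{nonsuper}.

As in \cite{reach}, the hardness comes from sparse solutions of linear equations. We need a nearly maximal gap for that problem, which we prove first. We then embed many copies of the equations in one symmetric system.

\subsection{Sparse solutions of linear equations}

Polynomial gaps have recently been obtained for the analogous problem over finite fields; see \cite{gao} for an account. The argument below works over $\R$, at the price of quasi-polynomial time. It draws on two older ideas: signed superpositions of assignments \cite{dkrs}, and gap amplification with unbalanced expanders and dispersers \cite{tuz}.

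We use the following result of Guruswami, Umans and Vadhan \cite[Theorem 3.3]{guv}. Identify $\F_q^d$ with the polynomials of degree less than $d$ over $\F_q$. Fix an irreducible polynomial $E$ of degree $d$ and positive integers $h,\nu$. For $b\in\F_q^d$ and $y\in\F_q$, let
\[ H_y(b)=\bigl((b^{h^j}\bmod E)(y)\bigr)_{j=0}^{\nu-1}\in\F_q^\nu . \]
Then for each $J\subseteq\F_q^d$ with $|J|\le h^\nu$, the pairs $(y,H_y(b))$, with $y\in\F_q$ and $b\in J$, take at least $(q-(d-1)(h-1)\nu)|J|$ distinct values.

We always take $h$ to be a power of two, and $q$ to be the least power of two with $q\ge4dh\nu$. Then each $H_y$ is additive, as observed in \cite{cher}, and $E$ can be found deterministically \cite{shoup}. Put $Z=\F_q\times\F_q^\nu$, and let $\varphi(b)\in\R^Z$ be the indicator vector of the $q$ points $(y,H_y(b))$. The supports of $\varphi(b)$, $b\in J$, cover at least $3q|J|/4$ points, so at least $q|J|/2$ points are covered exactly once. In particular,
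\begin{equation}\label{expand}
\Bigl\|\sum_b\mu_b\varphi(b)\Bigr\|_0\ge\|\mu\|_0\quad\text{whenever }\|\mu\|_0\le h^\nu .
\end{equation}

\begin{lemma}\label{sparse}
A deterministic quasi-polynomial algorithm maps a 3SAT formula to vectors $v_1,\ldots,v_N\in\{0,\pm1\}^{N+1}$ with the following property. If the formula is satisfiable, then $e_1$ is in the span of $N^{o(1)}$ of the vectors. Otherwise, at least $N^{1-o(1)}$ are needed. Here $N\to\infty$ with the size of the formula.
\end{lemma}

\begin{proof}
Introduce one binary coordinate for each pair of clauses and each variable they share. Encode a satisfying assignment of a clause by writing its values in the coordinates involving that clause, and zeros elsewhere. Each clause gives a set of at most seven vectors over $\F_2$, and the formula is satisfiable exactly when $0$ is in the sum of these sets. Padding with zero coordinates and copies of $\{0\}$, we may assume that there are $2^L$ sets in dimension $2^L$. Here $L$ is logarithmic in the size of the formula, and we may assume it is large.

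\smallskip
{\em Step 1: creating a gap.} Take $d=2^L$, $h=2$ and $\nu=2L^3$. Put $w=2^{L^3}$, so that $h^\nu=w^2$. Then $q=2^{O(L)}$ and $|Z|=2^{O(L^4)}$.

Place the sets at the leaves of a binary tree of depth $L$. For a node $u$, let $\Sigma_u\subseteq\F_2^d\subseteq\F_q^d$ be the sum of the sets below $u$. We construct a homogeneous real linear system for $u$, in a vector $f\in\R^Z$ and auxiliary unknowns, such that:
\begin{enumerate}
\item[(i)] For each $b\in\Sigma_u$ there is a solution with $f=\varphi(b)$ and total weight at most $(3q)^{t+1}$, where $t$ is the height of $u$.
\item[(ii)] In every solution of total weight at most $w$, the vector $f$ is a linear combination of at most $\|f\|_0$ vectors $\varphi(b)$ with $b\in\Sigma_u$.
\end{enumerate}
At a leaf, the system is $f=\sum_{b\in\Sigma_u}\mu_b\varphi(b)$. Property (i) is clear, and (ii) follows from (\ref{expand}).

At a node $u$ with children $u_0,u_1$, introduce an unknown matrix $Y\in\R^{Z\times Z}$. Require each column of $Y$, with its own auxiliary unknowns, to solve the system for $u_0$. Require each row likewise to solve the system for $u_1$. Finally, impose
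\[ f(y,z)=\sum_{z_0+z_1=z}Y\bigl((y,z_0),(y,z_1)\bigr). \]
By additivity, this linear map sends $\varphi(b_0)\varphi(b_1)'$ to $\varphi(b_0+b_1)$. Such a matrix has $q$ nonzero rows and $q$ nonzero columns. Giving the other rows and columns zero auxiliary unknowns proves (i).

For (ii), apply the induction hypothesis to all columns and rows. We obtain $J_0\subseteq\Sigma_{u_0}$ and $J_1\subseteq\Sigma_{u_1}$, each of size at most $\|Y\|_0\le w$, such that the columns lie in the span of $\varphi(J_0)$ and the rows in the span of $\varphi(J_1)$. So $Y$ is a combination of the matrices $\varphi(b_0)\varphi(b_1)'$ with $b_0\in J_0$ and $b_1\in J_1$. Thus $f$ is a combination of at most $w^2$ vectors $\varphi(b)$ with $b\in\Sigma_u$. After equal terms are collected, (\ref{expand}) shows that at most $\|f\|_0$ coefficients are nonzero.

At the root, add the equation $f=\varphi(0)$. Call the resulting system $Mx=z_*$. It has $N_0\le(3|Z|)^{L+1}=2^{O(L^5)}$ unknowns. If the formula is satisfiable, it has a solution of weight $k_0=2^{O(L^2)}$. Conversely, a solution of weight at most $w$ expresses $\varphi(0)$ through at most $w$ vectors $\varphi(b)$ with $b\in\Sigma_{\rm root}$. By (\ref{expand}), one of these $b$ must be $0$, so the formula is satisfiable.

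\smallskip
{\em Step 2: making the gap nearly maximal.} Use new parameters $d=L^6$, $h=2^L$ and $\nu=L^5$, with the corresponding $q$, $Z$ and $\varphi$. Now
\[ q=2^{L+O(\log L)},\quad h^\nu=2^{L^6},\quad |Z|=2^{(1+o(1))L^6}. \]
Fix an injection $\iota:Z\times[N_0]\to\F_q^d$ and a coordinate vector $f_0\in\R^Z$. For $t=1,\ldots,L^3+1$, introduce unknowns $f_t\in\R^Z$ and $x_{t,z}\in\R^{N_0}$, $z\in Z$, subject to
\[ Mx_{t,z}=f_{t-1}(z)\,z_*,\qquad f_t=\sum_{z,j}x_{t,z}(j)\,\varphi(\iota(z,j)). \]
There are $2^{(1+o(1))L^6}$ unknowns in all.

If the formula is satisfiable, let $x_{t,z}$ be $f_{t-1}(z)$ times the sparse solution from Step 1. Then $\|f_t\|_0\le k_0q\|f_{t-1}\|_0$, and the total weight is $2^{O(L^5)}$. If it is not satisfiable, suppose that a solution has weight at most $2^{L^6}$. By (\ref{expand}) and Step 1,
\[ \|f_t\|_0\ge\sum_z\|x_{t,z}\|_0\ge w\|f_{t-1}\|_0 . \]
The last $f_t$ then has weight at least $w^{L^3+1}>2^{L^6}$, a contradiction.

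All coefficients and constants in these equations lie in $\{0,\pm1\}$. Multiply the constants by a new unknown $x_0$, and make $x_0=1$ the first equation. Let $N$ be the resulting number of unknowns. Discard dependent homogeneous equations, and pad with zero equations to get $N+1$ rows. The columns are the required vectors.
\end{proof}

\subsection{Embedding the equations in a symmetric system}

Like the second counterexample in \cite{nonsuper}, our system is a diagonal one after an orthogonal change of variables. Its variables are a {\em hub} $0$, {\em column variables} $1,\ldots,N$, and $r$ {\em blocks}. Block $j$ consists of the variables $(j,l)$ with $l\in[N+1]$.

\begin{lemma}\label{embed}
Let $v_1,\ldots,v_N\in\{0,\pm1\}^{N+1}$, and let $r,\theta$ be positive integers. In time polynomial in $N$, $r$ and $\log\theta$, one can construct a budget $c$ and a symmetric $A$ of order $n=(N+1)(r+1)$, with eigenvalues in $[-2,-1]$, such that:
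\begin{enumerate}
\item If $e_1\in{\rm span}\{v_i:i\in J\}$, then $\Ea(\{0\}\cup J)\le c$.
\item If $S$ is disjoint from some block and $e_1$ is not in ${\rm span}\{v_i:i\in S\cap[N]\}$, then $\Ea(S)>\theta c$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, norms of functions are taken in $L^2(0,\infty)$. For distinct rational rates $\lambda_u\ge1$, the Gram matrix $C=(1/(\lambda_u+\lambda_v))$ is positive definite. The number $\alpha=1/\tr(C^{-1})\in(0,1)$ is computable in polynomial time and satisfies
\begin{equation}\label{separate} \Bigl\|\sum_up_ue^{-\lambda_ut}\Bigr\|\ge\alpha\|p\|_2 . \end{equation}

Give variable $u\in\{0,\ldots,N\}$ the rate $1+u/(2n)$, and give $(j,1)$ the rate $1+(N+j)/(2n)$. Let $\alpha$ be the constant in (\ref{separate}) for these rates. Set
\[ H=(N+2)!,\qquad \rho=\frac{\alpha}{5n\theta H},\qquad \eta=\frac{\rho}{n^2H}. \]
Give $(j,l)$ the rate of $(j,1)$ plus $(l-1)\eta$. All $n$ rates are distinct and lie in $[1,2]$. Let $\Lambda$ be the diagonal matrix of rates, let $1/\gamma$ be the constant in (\ref{separate}) for all $n$ of them, and put $\omega=2\gamma H/\rho$.

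Let $F$ be the matrix with entries
\begin{gather*}
F_{0,i}=F_{0,(j,l)}=\gamma,\\
F_{i,(j,1)}=v_i(1),\qquad F_{i,(j,l)}=\omega v_i(l)
\end{gather*}
for $i\in[N]$, $j\in[r]$ and $l\ge2$, and zeros elsewhere. Put $K=F-F'$ and $\zeta=\rho/(2\tr(K'K))$. Define
\[ U=(I+\zeta K)(I-\zeta K)^{-1},\quad A=-U\Lambda U',\quad c=\frac{H^2}{\alpha^2\zeta^2}. \]
The matrix $U$ is rational and orthogonal, and all these quantities have polynomial bit length. Note that $2\zeta\gamma\le1$.

For $p\in\R^n$, write $p(t)=e^{-\Lambda t}p$ and $y(t)=(I+2\zeta K)p(t)$. We have $(Up)'W(S)(Up)=\|D_SUp(\cdot)\|^2$. Also, $U-I-2\zeta K=2\zeta^2K^2(I-\zeta K)^{-1}$ has norm at most $\zeta\rho$. Therefore
\begin{equation}\label{first}
\Bigl|\sqrt{(Up)'W(S)(Up)}-\|D_Sy\|\Bigr|\le\zeta\rho\|p\|_2 .
\end{equation}

For the first claim, let $S=\{0\}\cup J$. By Cramer's rule, $\sum_{i\in J}x_iv_i=e_1$ for some $x$ with $\|x\|_1\le H$. Split an arbitrary $p$ into the vector $p^{(1)}$ of its coordinates $(j,1)$ and the vector $p^{(2)}$ of all others. The function $y_0$ contains each coordinate of $p^{(2)}$ with coefficient $1$ or $2\zeta\gamma$. By the choice of $\gamma$, this gives $\|y_0\|\ge2\zeta\|p^{(2)}\|_2$. Next,
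\[ \sum_{i\in J}x_iy_i(t)=\sum_{i\in J}x_i\bigl(p_i(t)-2\zeta\gamma p_0(t)\bigr)+2\zeta\sum_jp_{(j,1)}(t). \]
Only the rates used to define $\alpha$ appear here, so this function has norm at least $2\zeta\alpha\|p^{(1)}\|_2$. Together these bounds give $\|D_Sy\|\ge2\zeta(\alpha/H)\|p\|_2$. By (\ref{first}), $W(S)\succeq(\zeta\alpha/H)^2I$, and so $\Ea(S)\le c$.

For the second claim, suppose $S$ is disjoint from block $j$. By Cramer's rule there is a $z$ with $z_1=1$, $\|z\|_1\le H$, and $v_i'z=0$ for all $i\in S\cap[N]$. Let $p$ equal
\[ (1,\ z_2/\omega,\ \ldots,\ z_{N+1}/\omega) \]
on block $j$ and vanish elsewhere. Then $1\le\|p\|_2\le2$. The function $y$ vanishes on the other blocks, and $\|y_0\|\le2\zeta\gamma H/\omega=\zeta\rho$. For $i\in S\cap[N]$, the equation $v_i'z=0$ gives
\[ y_i(t)=2\zeta e^{-\lambda_{(j,1)}t}\sum_lv_i(l)z_l\bigl(e^{-(l-1)\eta t}-1\bigr). \]
Since $\|te^{-t}\|=1/2$, we get $\|y_i\|\le\zeta Hn\eta=\zeta\rho/n$. Hence $\|D_Sy\|\le2\zeta\rho$. By (\ref{first}), $W(S)$ has an eigenvalue at most $16\zeta^2\rho^2$, and
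\[ \Ea(S)\ge\frac1{16n\zeta^2\rho^2}>\theta c. \qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Take the vectors of Lemma \ref{sparse}. Put $n_0=(N+1)^2$, $t=\lceil n_0^{a/(1-a)}\rceil$ and $n=tn_0$. Apply Lemma \ref{embed} with $r=N$ and $\theta=t2^n$, and form the direct sum of $t$ copies of the resulting system of order $n_0$. Its average control energy is the mean of those of the copies. Moreover,
\[ t=n^{a+o(1)},\qquad N=n^{(1-a)/2+o(1)}. \]

If the formula is satisfiable, then $tN^{o(1)}=n^{a+o(1)}$ actuators meet the budget. Suppose it is not, and let $|S|\le n^{(1+a)/2-\delta}$. Some copy receives at most $n^{(1-a)/2-\delta}$ actuators. For large $N$, these are too few to meet all $N$ blocks and too few for their vectors to span $e_1$. That copy has energy above $\theta c$, so $\Ea(S)>2^nc$. Distinguishing the two cases in polynomial time would thus decide 3SAT in quasi-polynomial time.

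For the last assertion, take one copy with $r=1$, $n=2N+2$ and $\theta=2^n$. Allow only the hub and the column variables to be actuated. Every admissible $S$ is then disjoint from the block, and Lemmas \ref{sparse} and \ref{embed} give the size bounds $n^{o(1)}$ and $n^{1-o(1)}$.
\end{proof}

\noindent{\bf Remark:} The construction mirrors the algorithm. In a copy with about $N^2$ variables, one who cannot find the sparse solution must either actuate about $N$ column variables or place an actuator in each of the $N$ blocks. These are the two expenses that the proof of Theorem \ref{upper} balances.

\smallskip
\noindent{\bf Remark:} The hard matrices have condition number at most two, but their budgets are exponentially large. Theorem \ref{lower} does not exclude better guarantees for small budgets.

\section{Conclusion}\label{sec:concl}

Although average control energy is not supermodular, it obeys an inequality strong enough to support an approximation algorithm for every strictly stable system with directly actuated variables. When the budget may be exceeded by any fixed factor greater than one, the best exponent in the approximation ratio is $1/2$, under the complexity assumption of Theorem \ref{lower}. This should be compared with the logarithmic ratio for controllability.

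Three questions remain. The first is whether the exponent $2/3$ for exact budgets can be lowered to $1/2$ for all strictly stable systems. The second is whether Theorem \ref{lower} holds under ${\rm P}\ne{\rm NP}$ for deterministic algorithms. The third is whether Theorem \ref{upper} extends to finite horizons, where identity (\ref{conserve}) is no longer available.

\end{document}
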